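\documentclass{lmcs}
\usepackage{amsmath,amssymb}

\keywords{Temporal Logic, Operator Precedence Languages, Noncounting Languages,
Aperiodic Tree Languages, Expressive Completeness, Model Checking}

\newcommand{\lcall}{\mathbf{call}}
\newcommand{\lret}{\mathbf{ret}}
\newcommand{\lhan}{\mathbf{han}}
\newcommand{\lexc}{\mathbf{exc}}
\newcommand{\here}{\mathrm{here}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\FOs}{\mathrm{FO}^{*}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title[Recursive POTL]{Recursive POTL: An Exact Temporal Logic for Noncounting
Languages over Acyclic Precedence Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear temporal logic defines exactly the noncounting regular languages. The
first-order complete logic POTL has been taken to play the same role for
Operator Precedence Languages (OPLs). We show that it does not, and we give a
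logic that does. We work on finite words, with matrices whose
equal-in-precedence relation is acyclic. Our logic, RPOTL, adds one form of
recursion to POTL and defines exactly the noncounting OPLs. The same scheme, over
first-order logic, defines exactly the aperiodic regular languages of finite
ranked trees. For a fixed alphabet and matrix, model checking takes time doubly
exponential in the specification and polynomial in the model.

POTL alone suffices if and only if the matrix meets a decidable condition, which
the matrix of calls and returns violates. When the condition fails, some
noncounting OPL remains undefinable even with concatenation and Kleene star.
This contradicts two published characterizations. Finally, definability in POTL
depends on the matrix with which a language is parsed, although the noncounting
property does not.
\end{abstract}

\maketitle

\section{Introduction}
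\label{sec:intro}

The expressive power of Linear Temporal Logic (LTL) has two classical
descriptions. LTL is equivalent to First-Order Logic (FO) \cite{Kam68}. In turn,
FO defines exactly the \emph{noncounting}, or \emph{aperiodic}, regular
languages: those that cannot tell $n$ repetitions of a factor from $n+1$ when
$n$ is large \cite{Sch65,MP71}. The second description tells us what is lost by
writing a formula in place of an automaton, namely modular counting and nothing
else.

Executions of procedural programs carry a nesting structure, which logics such
as CaRet \cite{AEM04} and the FO-complete NWTL \cite{AAB08} can inspect.
Operator Precedence Languages (OPLs) \cite{Flo63,LMPP15} provide a richer
structure, in which one event, such as an exception, may close many frames. The
structure is determined by a precedence matrix. Chiari, Mandrioli and Pradella
introduced the logic POTL for this setting and proved it equivalent to FO
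\cite{CMP19}. The first description of LTL thus carries over to OPLs.

The second was believed to carry over too. The noncounting property has a
standard version for structured languages \cite{CGM78}. Mandrioli, Pradella and
Crespi Reghizzi state that every noncounting OPL is FO-definable, and that their
operator precedence expressions define all OPLs \cite{MPC23}. The journal paper
on POTL uses the former statement to assess the coverage of the logic
\cite{CMP22}. For trees, however, some noncounting languages are known not to be
FO-definable \cite{Heu91,Pot95}. We know of no earlier logic that defines exactly
the noncounting tree languages, a class that goes back to Thomas \cite{Tho84}.

This paper supplies such a logic and determines where POTL stands. All results
concern finite words. Matrices are assumed to have an acyclic
equal-in-precedence relation, as in \cite{MPC23}.
\begin{enumerate}
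\item We define \emph{Recursive POTL} (RPOTL), and prove that over every such
matrix it defines exactly the noncounting OPLs. Formulas may refer recursively
to their own values on subtrees, except on those that contain the current
position. There is no side condition on formulas. We also prove a gap: to define
an OPL on words of length at most $n$, POTL needs nesting depth $O(\log n)$ if
the language is noncounting, and $\Omega(n)$ otherwise (Theorem~\ref{thm:main}).

\item POTL defines all noncounting OPLs over a matrix if and only if the matrix
does not \emph{fork}, which is decidable. If it forks, as the matrix for
procedural programs does, then adding concatenation and Kleene star is still
insufficient (Theorem~\ref{thm:dichotomy}). Hence both statements quoted from
\cite{MPC23} fail. They fail even if the matrix may be chosen to suit the
language (Theorem~\ref{thm:nomatrix}).

\item Definability in POTL is not a property of the language alone. We exhibit a
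visibly pushdown language that NWTL cannot define over its bracket structure,
but that POTL defines over the matrix of calls and exceptions
(Theorem~\ref{thm:depends}).

\item For a fixed alphabet and matrix, RPOTL model checking takes time doubly
exponential in the specification and polynomial in the model
(Theorem~\ref{thm:mc}).
\end{enumerate}

Section~\ref{sec:opl} fixes notation and lists the known results we use.
Section~\ref{sec:logic} defines RPOTL and relates it to earlier work.
Section~\ref{sec:complete} proves the characterization, Section~\ref{sec:limits}
studies POTL without recursion, and Section~\ref{sec:mc} treats model checking.
Appendix~\ref{sec:app} contains two deferred proofs.

\section{Operator Precedence Languages}
\label{sec:opl}

Fix a finite alphabet $\Sigma$ and a delimiter $\#\notin\Sigma$. An
\emph{operator precedence matrix} $M$ assigns to some pairs of letters one of
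the relations $\lessdot$, $\doteq$, $\gtrdot$. We always have $\#\lessdot a$ and
$a\gtrdot\#$ for $a\in\Sigma$. The matrix is \emph{complete} if it assigns a
relation to every pair of letters, and \emph{acyclic} if $\doteq$ has no cycle.
Matrices are acyclic unless we say otherwise. Our main example is the matrix
$M_\lcall$ of \cite{CMP19}, for calls, returns, handlers and exceptions:
\[
\begin{array}{r|cccc}
 & \lcall & \lret & \lhan & \lexc\\ \hline
\lcall & \lessdot & \doteq & \lessdot & \gtrdot\\
\lret & \gtrdot & \gtrdot & \gtrdot & \gtrdot\\
\lhan & \lessdot & \gtrdot & \lessdot & \doteq\\
\lexc & \gtrdot & \gtrdot & \gtrdot & \gtrdot
\end{array}
\]

\begin{defi}
A \emph{chain} ${}^a[s_0c_1s_1\cdots c_\ell s_\ell]^b$, with $\ell\ge1$, is given
by letters $c_1,\dots,c_\ell$ such that
$a\lessdot c_1\doteq\dots\doteq c_\ell\gtrdot b$, and by words $s_i$ such that
either $s_i$ is empty or ${}^{c_i}[s_i]^{c_{i+1}}$ is a chain. Here $c_0=a$ and
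$c_{\ell+1}=b$. The word in brackets is the \emph{body}. An \emph{OP word} is a
word $w\in\Sigma^+$ such that ${}^\#[w]^\#$ is a chain.
\end{defi}

The chains of an OP word form a unique \emph{syntax tree} (ST). We represent a
chain by a single node, labeled with its \emph{shape}: the string obtained from
$s_0c_1\cdots c_\ell s_\ell$ by replacing each nonempty $s_i$ with a placeholder
for a child. As $M$ is acyclic, the shapes form a finite ranked alphabet. The
position of $c_1$ is the \emph{head} of the node.

By a \emph{tree} we mean any finite tree over this alphabet. Its \emph{yield}
$w$ occupies positions $1,\dots,n$ of $\#w\#$. The \emph{sort} of a node is the
pair $(a,b)$ of symbols immediately to the left and to the right of its yield.
A tree is \emph{valid}, that is, it is the ST of its yield, iff
$a\lessdot c_1$ and $c_\ell\gtrdot b$ hold at every node. We write $\chi(i,j)$
if the positions strictly between $i$ and $j$ are the yield of a node. On valid
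trees this is the usual chain relation. We identify OP words with their STs.

FO on OP words uses the order, the letters and $\chi$. FO on trees uses the
labels, the child relations and the descendant relation. The two define the same
properties. Indeed, a node is a pair in $\chi$, the descendant relation is
inclusion of intervals, and the letters of a node are the positions that lie in
its yield but in no smaller one. Conversely, a position of $w$ is a node together
with a bounded index. We use both views freely, also when positions carry extra
propositions. Extra propositions never affect precedence. Note that validity is
FO-definable.

A \emph{pattern} is a tree with holes in place of some subtrees; it has one hole
unless we say otherwise. We write $C[t]$ for substitution and $C^n$ for
iteration.

\begin{defi}[\cite{CGM78,Tho84}]
A regular tree language $K$ is \emph{noncounting} if, for all patterns $D,C$ and
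all trees $t$, the truth value of $D[C^n[t]]\in K$ is eventually constant in
$n$. An OPL is noncounting if its set of STs is.
\end{defi}

Equivalently, in the minimal deterministic bottom-up automaton of $K$, no
pattern induces a cycle of length greater than one on the states, since two
states on such a cycle would be distinguished by some $D$. The threshold for $n$
can therefore be chosen uniformly, which is the usual form of the definition
(see also \cite{Pra26}).

POTL has the Boolean connectives and finitely many temporal operators, each
defined from its operands by an FO formula. We do not need their individual
definitions. A formula holds in a word if it holds at position $1$; on invalid
trees we evaluate it through the FO definitions. The \emph{depth} of a formula is
the nesting depth of its temporal operators. We rely on these known results.
\begin{description}
\item[(A)] The OPLs over $M$ are the languages accepted by operator precedence
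automata (OPAs). They coincide with the sets of OP words definable in Monadic
Second-Order logic (MSO), even for cyclic $M$ \cite{LMPP15}. On finite ranked
trees, MSO defines the regular languages \cite{TW68}. So a set of OP words is an
OPL iff its set of STs is regular.

\item[(B)] On finite OP words, every FO formula with one free variable is
equivalent to a POTL formula \cite{CMP19,CMP22}. A POTL formula $\varphi$ over
$p$ propositions has an equivalent OPA with $2^{O(|\varphi|+p)}$ states, which
can be built in exponential time \cite{CMP19,CMP21}.

\item[(C)] If no word induces a cycle of length greater than one in a
deterministic finite automaton, then the set of words leading from one given
state to another is FO-definable \cite{Sch65,MP71}.

\item[(D)] For every FO sentence on ranked trees there is an $N$ such that, for
all $D,C,t$, the sentence has the same value on all trees $D[C^n[t]]$ with
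$n\ge N$ \cite{Tho84}.
\end{description}

\section{RPOTL: Syntax and Semantics}
\label{sec:logic}

An RPOTL \emph{specification} is any tuple $\Phi=(\varphi_1,\dots,\varphi_m)$ of
POTL formulas over the letters and the extra propositions
$X_1,\dots,X_m,\here$. Its size $|\Phi|$ is the total length of the formulas.
Informally, $X_i$ stands for the value of $\varphi_i$ on a subtree.

Call a node \emph{active} at position $y$ if its yield contains $y$, and
\emph{inactive} otherwise. The active nodes form a path from the root. In a
program trace they correspond to the stack at time $y$.

\begin{defi}
\label{def:verdict}
A \emph{verdict} is a subset of $\{1,\dots,m\}$. We assign verdicts to some
trees by induction on their size; the verdict of a node is that of its subtree.

Let $t$ be a tree whose proper subtrees all have verdicts, and let $y$ be a
position of its yield. The \emph{view of $t$ from $y$} is obtained from $t$ by
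adding $\here$ at $y$, and adding $X_i$ at the head of each node that is
inactive at $y$ and whose verdict contains $i$. If the set
\[
\{\,i\mid \varphi_i\text{ holds in the view of $t$ from $y$}\,\}
\]
is the same for all $y$, then it is the verdict of $t$. In every other case $t$
has no verdict.

The language $L(\Phi)$ consists of the OP words that have a verdict containing
$1$.
\end{defi}

Thus a formula may consult any recursive result except those on the stack, and
it must give the same answer from every point of the execution. The root is
always active, so the definition is not circular. A POTL formula is a
specification with $m=1$ that uses no extra proposition.

Both features of the definition are needed. The view from the head of the root
shows the verdicts of all its children. If this view alone decided the verdict,
or if active children were not hidden, specifications could simulate every
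bottom-up tree automaton.

\subsection{A Motivating Example}

Consider a fault-tolerant procedure that either returns a bit, or calls itself
three times and takes a vote. Its executions are \emph{majority formulas}
\[
f::=0\mid1\mid\langle f\,f\,f\rangle ,
\]
where $\langle f\,g\,h\rangle$ is true iff at least two arguments are true. A
pattern acts on the two truth values as the identity or as a constant, so the
true formulas form a noncounting language.

Suppose that each gate and each constant is one node of the ST. Then one formula
$\varphi_1$ computes the outcome. It finds the topmost active node that is a
constant or has two inactive children with equal verdicts, and it reports that
constant or that verdict. Such a node exists, because the lowest active node has
no active child. Each gate above it has two inactive arguments that disagree,
and so passes on the value of the active one. All views therefore give the
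correct answer. We shall see that no POTL formula does so on these trees.

\subsection{Comparison with the state of the art}

\subsubsection{Logics on trees}
Heuter \cite{Heu91} separated FO from the noncounting tree languages; see
\cite{Pot95,BSW12} for further examples, including the evaluation of Boolean
formulas. Boja\'nczyk, Straubing and Walukiewicz \cite{BSW12} describe FO and
several other tree logics by wreath products, which gives an algebraic account
of given logics. Our problem goes in the opposite direction. The agreement
requirement of Definition~\ref{def:verdict} resembles the consistent markings
used with thin algebras on infinite trees \cite{BIS13,BS13}, where the mark of a
node must equal the value computed along every branch. The rank used below is
the Strahler number, whose relation to grammars is classical \cite{ELS14}.

Ten Cate and Segoufin \cite{tCS10}, building on \cite{BSSS06}, showed that FO
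with monadic transitive closure misses some regular tree language. As in those
papers, our lower bound builds indistinguishable trees in stages. We need only
closure in the direction of the word. This allows a direct argument with
combinatorial rectangles \cite{KN97}, which applies to majority formulas.

\subsubsection{Logics on OPLs}
The noncounting property does not depend on the operator precedence grammar
chosen for a language \cite{CGM81}. Pradella \cite{Pra26} recently identified it
with aperiodicity of the minimal tree automaton. Since FO on OP words is FO on
trees, the known tree examples already conflict with the inclusion of
noncounting languages in FO stated in \cite{MPC23}, when the matrix is fixed.
Section~\ref{sec:limits} adds the Kleene star, the exact set of matrices for
which the inclusion holds, and the effect of changing the matrix. The opposite
inclusions of \cite{MPC23}, that expressions define OPLs and that star-free
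expressions define noncounting ones, are not affected.

\section{Noncounting Completeness}
\label{sec:complete}

\subsection{From Languages to Specifications}

A node \emph{hangs off} a downward path if its parent is on the path and it is
not.

\begin{lem}
\label{lem:path}
Let $K$ be a noncounting regular language over any ranked alphabet, and let $Q$
be the state set of its minimal automaton. There are FO formulas $\pi_q(u,v)$,
for $q\in Q$, with extra unary predicates $Z_p$, for $p\in Q$, that have the
following property. Suppose that $v$ is $u$ or a descendant of $u$, and that
each node hanging off the path from $u$ to $v$ satisfies $Z_p$ exactly for its
own state $p$. Then $\pi_q(u,v)$ holds iff the state of $u$ is $q$.
\end{lem}
\begin{proof}
The state of $v$ is determined by its label and by the predicates at its
children. Describe every other node of the path by a triple: its label, the
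index of its child on the path, and the states of its other children. There are
finitely many triples. Each is FO-definable from the $Z_p$, and each acts on
$Q$.

Every state is reached by some tree, so a word of triples acts as some pattern
does. Hence it induces no cycle of length greater than one. By (C), for all
$p,q$ the words of triples leading from $p$ to $q$ are FO-definable. Interpret
these sentences on the path, read upwards, and choose the one for which $p$ is
the state of $v$.
\end{proof}

\begin{lem}
\label{lem:complete}
Every noncounting OPL is $L(\Phi)$ for a specification $\Phi$ under which every
OP word has a verdict.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:path} to the set of STs, with $Q=\{2,\dots,m\}$. Consider
the sentence that asserts $\pi_q(u,v)$, where $u$ is the root, $v$ is the node
that owns the letter marked $\here$, and $Z_p$ means that the head carries
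$X_p$. By (B) it is equivalent to a POTL formula $\varphi_q$. Let $\varphi_1$ be
the disjunction of the $\varphi_q$ with $q$ accepting.

We show by induction that an ST with state $q$ has verdict $\{1,q\}$ if $q$ is
accepting, and $\{q\}$ otherwise. In any view, the nodes hanging off the path
from $u$ to $v$ are inactive, so they display their states. By
Lemma~\ref{lem:path}, $\varphi_q$ is the only true formula among
$\varphi_2,\dots,\varphi_m$, whichever view is taken.
\end{proof}

\subsection{From Specifications to Languages}

\begin{lem}
\label{lem:sound}
For every specification $\Phi$, the language $L(\Phi)$ is a noncounting OPL.
\end{lem}
\begin{proof}
Consider trees whose nodes are annotated with subsets of $\{1,\dots,m\}$. Let
$\mathit{Acc}$ say that:
\begin{itemize}
\item the tree is valid, and the annotation of its root contains $1$;
\item for each node $u$, each position $y$ in its yield and each $i$, the
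annotation of $u$ contains $i$ iff $\varphi_i$ holds in the view of the subtree
of $u$ from $y$, with annotations used in place of verdicts.
\end{itemize}
This is an FO sentence. To write the second item, relativize the FO translation
of $\varphi_i$ to the subtree of $u$, replace $\here$ with equality to $y$, and
restrict each $X_j$ to nodes inactive at $y$. By induction on subtrees, the
second item holds iff every node has a verdict and is annotated with it. So a
tree is in $L(\Phi)$ iff some annotation satisfies $\mathit{Acc}$, and $L(\Phi)$
is an OPL by (A).

Now fix $D,C,t$, and let $t_n=D[C^n[t]]$ for $n\ge1$. The \emph{spine} of $t_n$
is the path from its root to the root of $t$, inclusive. The subtrees hanging
off it are copies of finitely many fixed trees. If one of them has no verdict,
then no $t_n$ is in $L(\Phi)$ and we are done. Otherwise, annotate all nodes
outside the spine with their verdicts.

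Let $y$ be the head of the root of $t$. The nodes active at $y$ are exactly
those of the spine. The view of a spine node from $y$ therefore uses only
annotations that we have already fixed. Annotate each spine node with the set of
$i$ such that $\varphi_i$ holds in this view, and call the result $\hat t_n$. No
other annotation can satisfy $\mathit{Acc}$, so
\begin{equation}
\label{eq:acc}
t_n\in L(\Phi)\iff\hat t_n\models\mathit{Acc}.
\end{equation}

Let $\tilde D,\tilde C,\tilde t$ be $D,C,t$ with the annotations outside the
spine and with $\here$ at $y$. Take a spine node in a copy of $C$ that has $j$
copies below it. Its view from $y$ is $C'[\tilde C^j[\tilde t]]$, where $C'$ is
the part of $\tilde C$ rooted at that node. Likewise, the view of a spine node of
$D$ has the form $D'[\tilde C^n[\tilde t]]$. Let $N\ge1$ be given by (D) for all
of $\varphi_1,\dots,\varphi_m$. Then all copies of $C$ with $j\ge N$ receive the
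same annotation, and the annotation of $D$ is the same for all $n\ge N$. The
annotation of the subtree $C^N[t]$ does not depend on $n$ either. Hence there
are fixed annotated $\hat D,\hat C,\hat t$ with
\[
\hat t_n=\hat D[\hat C^{\,n-N}[\hat t\,]]\qquad(n\ge N).
\]
Applying (D) to $\mathit{Acc}$ shows that \eqref{eq:acc} is eventually constant.
\end{proof}

\subsection{Unfolding the Recursion}

No tree has rank $0$. A tree has \emph{rank} at most $r+1$ if it has a path from
the root to a leaf such that all subtrees hanging off it have rank at most $r$.
Passing to a subtree does not increase the rank. A tree with fewer than $2^r$
nodes has rank at most $r$: let the path always enter a largest child.

\begin{lem}
\label{lem:rank}
Let $K$ be a noncounting regular language over any ranked alphabet. For each
$r\ge1$, some FO sentence agrees with $K$ on the trees of rank at most $r$. If
$K$ is the set of STs of an OPL, then some POTL formula of depth $O(r)$ agrees
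with it on the OP words of rank at most $r$.
\end{lem}
\begin{proof}
Let $\mathit{step}_q(u)$ say that there is a leaf $v$ in the subtree of $u$ such
that $\pi_q(u,v)$ holds and every node hanging off the path from $u$ to $v$
satisfies some $Z_p$. Start with empty predicates, and repeatedly replace all
the $Z_q$ by $\mathit{step}_q$. By Lemma~\ref{lem:path} and induction, after $r$
rounds $Z_q$ holds exactly at the nodes with state $q$ and rank at most $r$. It
remains to test the root.

For the second claim, represent nodes by their heads. By (B), each
$\mathit{step}_q$ and the final test become fixed POTL formulas. Each round of
substitution adds a constant to the depth.
\end{proof}

Let $d_L(n)$ be the least depth of a POTL formula that agrees with $L$ on the OP
words of length at most $n$.

\begin{lem}
\label{lem:linear}
If an OPL $L$ is not noncounting, then $d_L(n)=\Omega(n)$.
\end{lem}
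\begin{proof}
Choose $t_j=D[C^j[t]]$ such that membership in $L$ is not eventually constant.
Membership is eventually periodic, so there is a $p$ such that, for all large
$j$, the trees $t_j,\dots,t_{j+p}$ include members and non-members. Validity is
FO-definable and holds infinitely often, so by (D) all large $t_j$ are valid.
Below we regard the delimiters as the letters of an extra root of $D$.

For each POTL operator, consider the sentence saying that it holds at a marked
position, with its operands given as predicates. Let $N\ge1$ be given by (D) for
these finitely many sentences. Fix a POTL formula $\varphi$, and annotate the
positions of $t_j$ with the values of its subformulas of depth at most $d$. We
claim that for $j\ge2dN$ the result is $D_d[C_d^{\,j-2dN}[t^{(d)}]]$, where
$D_d$, $C_d$ and $t^{(d)}$ do not depend on $j$.

This is clear for $d=0$. Assume it for $d$, and let $k=j-2dN\ge2N$. Apply an
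operator to subformulas of depth at most $d$. By (D), its value at a position of
$D_d$ or $t^{(d)}$ does not depend on $k$. By two uses of (D), its value at a
given position of the $i$-th copy of $C_d$ depends only on $\min(i-1,N)$ and
$\min(k-i,N)$. Absorbing $N$ copies at each end proves the claim for $d+1$.

So a formula of depth $d$ has the same value at position $1$ of all $t_j$ with
$j>2dN$. The length of $t_j$ is linear in $j$, and the lemma follows.
\end{proof}

Collecting these lemmas, we obtain our main result.

\begin{thm}
\label{thm:main}
Let $L$ be a set of finite OP words over an acyclic matrix. The following are
equivalent:
\begin{enumerate}
\item $L$ is a noncounting OPL;
\item $L$ is definable in RPOTL;
\item $L$ is an OPL, and for each $r$ some POTL formula agrees with $L$ on the
OP words of rank at most $r$;
\item $L$ is an OPL and $d_L(n)=O(\log n)$.
\end{enumerate}
Every other OPL over the matrix has $d_L(n)=\Omega(n)$.
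\end{thm}
\begin{proof}
Lemmas~\ref{lem:complete} and~\ref{lem:sound} show that (1) and (2) are
equivalent. An OP word of length $n$ has at most $n$ nodes, so
Lemma~\ref{lem:rank} derives (3) and (4) from (1). For fixed $D,C,t$ the trees
$D[C^n[t]]$ have bounded rank, so (3) implies (1) by (D).
Lemma~\ref{lem:linear} gives the rest.
\end{proof}

Definition~\ref{def:verdict} makes sense over any ranked alphabet, with FO
sentences for the $\varphi_i$ and with nodes in place of positions and heads.
The proofs of Lemmas~\ref{lem:complete} and~\ref{lem:sound} apply unchanged,
omitting validity and the use of (B).

\begin{cor}
A language of finite ranked trees is regular and aperiodic iff it is defined by
a recursive specification of FO sentences.
\end{cor}

\section{The Expressive Power of POTL}
\label{sec:limits}

Let $\EE_M$ be the least family of subsets of $\Sigma^*$ that contains the
POTL-definable languages over $M$ and is closed under Boolean operations,
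concatenation and Kleene star. For complete $M$ it contains the languages of all
operator precedence expressions of \cite{MPC23}. Their only further operation,
the fence, adds letters at the ends of a word and tests the shape of the root,
and this test is FO-definable.

\subsection{Majority Formulas Cannot Be Evaluated}

Let $\FOs$ extend FO with \emph{forward closure}. The formula
$[\varphi(y,y')]^*(x,x')$ holds iff there are positions $x=y_0<\dots<y_k=x'$,
with $k\ge0$, such that $\varphi(y_i,y_{i+1})$ holds for all $i<k$. Closures may
be nested and may have parameters. They are expressible in MSO. The next lemma
is proved in Appendix~\ref{sec:app}.

\begin{lem}
\label{lem:star}
Let $M$ be any matrix, possibly cyclic. For every $K\in\EE_M$, some $\FOs$
sentence holds in exactly those OP words that belong to $K$.
\end{lem}

A \emph{rectangle} is a set of the form $A\times B$.

\begin{lem}
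\label{lem:ladder}
Let $I$ be linearly ordered, and let each of $S_1,\dots,S_m\subseteq I\times I$
be a union of at most $R$ rectangles, with $R\ge1$. If $|I|\ge(4R)^{2^m}$, then
there are $\lambda<\rho<\lambda'$ such that $(\lambda,\rho)$ and
$(\lambda',\rho)$ belong to the same sets $S_j$.
\end{lem}
\begin{proof}
A \emph{ladder} of length $\ell$ is a sequence
$\lambda_1<\rho_1<\dots<\lambda_\ell<\rho_\ell$. Its \emph{grid} is the set of
all pairs $(\lambda_i,\rho_j)$. Let $S$ be a union of at most $R$ rectangles. We
claim that the grid of a ladder of length $2R\ell^2$ includes the grid of a
ladder of length $\ell$ that is contained in $S$ or disjoint from $S$.

Cut the ladder into $2R\ell$ consecutive ladders of length $\ell$. If the grid
of one of them avoids $S$, we are done. Otherwise pick a pair of $S$ from each
grid. Some $2\ell$ of these pairs lie in one of the rectangles. List them in
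order, and take the first component of the first pair, the second component of
the second pair, and so on alternately. This gives a ladder of length $\ell$
whose grid lies in that rectangle.

Let $\ell_0=2$ and $\ell_{j+1}=2R\ell_j^2$, so that $2R\ell_j=(4R)^{2^j}$. The
set $I$ contains a ladder of length $\ell_m$. Apply the claim to each $S_j$ in
turn, and take the first three elements of the final ladder.
\end{proof}

An \emph{encoding} of majority formulas is given by trees $z_0,z_1$ and a
pattern $G$ with three holes, listed from left to right. We put $\enc(0)=z_0$,
$\enc(1)=z_1$ and $\enc(\langle f\,g\,h\rangle)=G[\enc(f),\enc(g),\enc(h)]$.

\begin{lem}
\label{lem:majority}
For every encoding, there is no $\FOs$ sentence that holds in $\enc(f)$ exactly
when $f$ is true.
\end{lem}
\begin{proof}
A \emph{test} for a formula $\psi$ consists of a pattern $C$ and an assignment
of the free variables of $\psi$ to positions of $C$ or to delimiters. A tree $t$
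\emph{passes} the test if $\psi$ holds in $C[t]$ under this assignment. Write
$t\approx_\psi t'$ if $t$ and $t'$ pass the same tests. This equivalence is
preserved by substitution into patterns. It has finite index, because $\psi$ is
expressible in MSO and so can be evaluated by a tree automaton. Hence finitely
many tests determine it.

A \emph{confusing pair} for a set $\Psi$ of formulas consists of a false
majority formula $f_0$ and a true one $f_1$, such that
$\enc(f_0)\approx_\psi\enc(f_1)$ for all $\psi\in\Psi$. It suffices to show that
every finite $\Psi$ closed under subformulas has a confusing pair. The pair
$(0,1)$ serves for the empty set. Suppose that $(f_0,f_1)$ serves for $\Psi$,
and add a formula $\psi$ whose proper subformulas are in $\Psi$.

If $\psi$ is atomic, then all trees are $\approx_\psi$-equivalent, since the
content of a hole does not affect letters, order or $\chi$ outside it. If $\psi$
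is a Boolean combination, the old pair still serves. It remains to treat
$\exists y\,\varphi(y)$ and $[\varphi(y,y')]^*(x,x')$, with $\varphi\in\Psi$.

For $\lambda,\rho\in\{0,1\}^k$ let
\[
T(\lambda,\rho)=
\Big\langle f_{\lambda(1)}\ \big\langle f_{\lambda(2)}\cdots
\langle f_{\lambda(k)}\ f_0\ f_{1-\rho(k)}\rangle
\cdots f_{1-\rho(2)}\big\rangle\ f_{1-\rho(1)}\Big\rangle .
\]
Gate $i$ passes on its middle argument if $\lambda(i)=\rho(i)$, and has value
$\lambda(i)$ otherwise. So $T(\lambda,\rho)$ is true iff $\lambda>\rho$ in the
lexicographic order. Call the $2k$ outer arguments \emph{slots}. Changing one
slot at a time shows that all trees $\enc(T(\lambda,\rho))$ are equivalent for
every formula of $\Psi$.

Fix a test for $\psi$, with pattern $C$. We claim that the set of pairs
$(\lambda,\rho)$ for which $\enc(T(\lambda,\rho))$ passes it is a union of
$O(k^2)$ rectangles.

Give each position of $C[\enc(T(\lambda,\rho))]$ an \emph{address}. A position
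outside the slots is named by its place in the fixed part of the tree. A
position inside a slot is named by the slot, the bit $e$ such that the slot
holds $f_e$, and its place in $\enc(f_e)$. There are $O(k)$ addresses. Call an
address \emph{left} if it precedes the central copy of $\enc(f_0)$, and
\emph{right} otherwise. Whether a left address is present in the tree depends
only on $\lambda$, and whether a right address is present depends only on
$\rho$.

The value of $\varphi$ at one or two given addresses, with its other variables
assigned by the test, is the same in all trees where these addresses are
present. Indeed, two such trees differ only in slots that contain no assigned
position. These slots can be changed one at a time, because
$\enc(f_0)\approx_\varphi\enc(f_1)$.

Thus $\exists y\,\varphi$ holds iff some address from a fixed set is present,
and each address contributes one rectangle. The closure formula holds iff there
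is an increasing sequence of present addresses from $x$ to $x'$ whose steps lie
in a fixed relation. In such a sequence all left addresses come before all right
ones. If $x$ and $x'$ are on the same side, its existence depends only on
$\lambda$ or only on $\rho$. Otherwise the sequence has exactly one step from
left to right. For each of the $O(k^2)$ choices of that step, the existence of
the part before it depends only on $\lambda$, and that of the part after it only
on $\rho$. This proves the claim.

The number $m$ of tests that determine $\approx_\psi$ does not depend on $k$. So
Lemma~\ref{lem:ladder} applies for large $k$, with $|I|=2^k$ and $R=O(k^2)$. It
yields $\lambda<\rho<\lambda'$ such that $T(\lambda,\rho)$ and
$T(\lambda',\rho)$ form a confusing pair for $\Psi\cup\{\psi\}$.
\end{proof}

\subsection{When POTL Suffices}

\begin{defi}
A matrix \emph{forks} if some ST has three nodes of the same sort, two of which
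are incomparable descendants of the third.
\end{defi}

The set of such STs is FO-definable, so forking reduces to the emptiness of a
tree automaton and is decidable. The matrix $M_\lcall$ forks: in
\begin{equation}
\label{eq:fork}
\lcall\ \lcall\ \lcall\ \lret\ \lret\ \lcall\ \lcall\ \lret\ \lret\ \lret
\end{equation}
we have $\chi(1,10)$, $\chi(2,5)$ and $\chi(6,9)$.

\begin{lem}
\label{lem:nofork}
If $M$ does not fork, then every ST has rank at most $(|\Sigma|+1)^2$.
\end{lem}
\begin{proof}
Fix an ST. We show by induction that a subtree in which at most $r$ sorts occur
has rank at most $r$. The nodes of the subtree that have the sort of its root
are pairwise comparable. So they lie on one path from its root to a leaf, and the
subtrees hanging off this path omit that sort.
\end{proof}

\begin{lem}
\label{lem:fork}
If $M$ forks, then there is an injective encoding such that all trees $\enc(f)$
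are valid and $\{\enc(f)\mid f\text{ is true}\}$ is a noncounting OPL.
\end{lem}
\begin{proof}
Take the subtree at the upper node of a fork, and replace the subtrees at the
two lower nodes by holes. Call the resulting pattern $F$, and let $t$ be one of
the removed subtrees. Every tree built from $F$ and $t$ is valid. Indeed, each
node keeps its original sort, except that a component may become $\#$.

Let $s$ be such a tree, with more nodes than $F$ and than $t$. The trees
\[
z_0=F[F[s,t],t],\qquad z_1=F[F[t,s],t],\qquad z_*=F[F[t,t],s]
\]
are distinct and have the same size. Let $G=F[z_*,F[\square,F[\square,\square]]]$.

In $\enc(f)$, the only subtrees of that size are the copies of $z_0,z_1,z_*$
introduced by these definitions. A node strictly inside a copy has a smaller
subtree. A node outside the copies either lies strictly above one of them, or
has a subtree smaller than $F$. Call a node \emph{principal} if its subtree is
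$z_0$ or $z_1$, or matches $G$. It follows that the principal nodes of $\enc(f)$
are exactly the roots of the encodings of subformulas. So $\enc$ is injective,
and $f$ is FO-interpretable in $\enc(f)$. The image of $\enc$ is FO-definable
too: the root must be principal, and so must the three argument nodes of every
match of $G$. Hence the language in the statement is MSO-definable, and is an
OPL.

Next, the rank of $f$ is at most that of $\enc(f)$, by induction on the latter.
A path witnessing the rank of $\enc(f)$ meets the principal nodes along a
downward path of $f$. Extend that path to a leaf of $f$. Every subformula hanging
off it is encoded inside a subtree hanging off the original path, so the
induction hypothesis applies to it.

By Lemma~\ref{lem:rank}, truth of majority formulas of rank at most $r$ is
FO-definable. Together with the interpretation and (B), this gives condition (3)
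of Theorem~\ref{thm:main}.
\end{proof}

Lemmas~\ref{lem:nofork} and~\ref{lem:rank}, with (D), give the first half of the
next theorem. Lemmas~\ref{lem:star}, \ref{lem:majority} and~\ref{lem:fork} give
the second half.

\begin{thm}
\label{thm:dichotomy}
Let $M$ be acyclic, and consider finite words. If $M$ does not fork, then POTL
defines exactly the noncounting OPLs over $M$. If $M$ forks, then some
noncounting OPL over $M$ lies outside $\EE_M$.
\end{thm}

\begin{cor}
Over $M_\lcall$, RPOTL is strictly more expressive than POTL, and some
noncounting OPL has no operator precedence expression.
\end{cor}

\subsection{Changing the Matrix}

A language may be an OPL for several matrices. We now show that one matrix can
reveal to POTL what another hides, because the parser itself can evaluate a
majority formula.

Let $\alpha,\beta,\gamma,\delta,\zeta_0,\zeta_1$ be six words, called
\emph{blocks}, made of 23 pairwise distinct letters. Give each letter a
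structural label, so that the blocks read as follows:
\begin{align*}
\alpha&:\ \lhan\ \lcall\ \lhan\ \lcall\ \lcall\ \lcall\ \lhan\ \lcall\ \lcall
& \beta,\gamma,\zeta_0&:\ \lcall\ \lret\\
\delta&:\ \lret\ \lret\ \lret\ \lret\ \lexc\ \lexc
& \zeta_1&:\ \lhan\ \lcall
\end{align*}
Spell majority formulas by
\[
w(0)=\zeta_0,\qquad w(1)=\zeta_1,\qquad
w(\langle f\,g\,h\rangle)=\alpha\,w(f)\,\beta\,w(g)\,\gamma\,w(h)\,\delta ,
\]
and let $L_{\mathrm{maj}}=\{w(f)\mid f\text{ is true}\}$.

We consider two complete acyclic matrices. In $M_1$, the relation $\doteq$ holds
between consecutive letters of $\alpha\beta\gamma\delta$, of $\zeta_0$ and of
$\zeta_1$. The last letters of $\delta,\zeta_0,\zeta_1$ are in the relation
$\gtrdot$ with the first letters of $\beta,\gamma,\delta$, and all other entries
are $\lessdot$. The ST of $w(f)$ under $M_1$ has one node for each subformula.

The matrix $M_2$ is $M_\lcall$ applied to the structural labels. Its parser
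keeps a stack of pending $\lcall$ and $\lhan$ positions. A $\lret$ pops down to
and including the topmost $\lcall$, which it \emph{matches}. An $\lexc$ does the
same with the topmost $\lhan$. Matching is FO-definable: $j$ matches $i$ iff
their letters are in the relation $\doteq$ and either $j=i+1$ or $\chi(i,j)$.

\begin{lem}
\label{lem:parser}
Under $M_2$, reading $w(f)$ pops no earlier pending position. It adds
$\lhan\,\lcall$ to the stack if $f$ is true, and nothing if $f$ is false. If $f$
is a gate, then the last letter of $w(f)$ matches the third letter of $w(f)$
when $f$ is true, and the first letter when $f$ is false.
\end{lem}
\begin{proof}
The claim is clear for constants. Let $f$ be a gate with $s$ true arguments. By
induction, just before the final block $\delta$ the new part of the stack is
$\alpha\,(\lhan\,\lcall)^s$. The first $s$ returns match the calls above
$\alpha$. The other $4-s$ returns match calls of $\alpha$, in the order
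$9,8,6,5$. So the handler at place $7$ of $\alpha$ survives iff $s\ge2$, and no
handler above it survives.

If $s\ge2$, the two exceptions match places $7$ and $3$, which leaves the first
two letters of $\alpha$. Otherwise they match places $3$ and $1$, which leaves
nothing.
\end{proof}

\begin{thm}
\label{thm:depends}
The language $L_{\mathrm{maj}}$ is an OPL over both $M_1$ and $M_2$. It is
POTL-definable over $M_2$, but it does not belong to $\EE_{M_1}$. If the first
letter of $\alpha$ is taken as the only call and the last letter of $\delta$ as
the only return, then it is a visibly pushdown language that NWTL cannot define.
\end{thm}
\begin{proof}
Over $M_1$ the map $w$ is an encoding, and a tree automaton evaluates the
formula. So $L_{\mathrm{maj}}$ is an OPL, and it lies outside $\EE_{M_1}$ by
Lemmas~\ref{lem:star} and~\ref{lem:majority}. A visibly pushdown automaton can
evaluate the formula by keeping partial votes on its stack. On the words $w(f)$,
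its nesting relation links the first and last letters of each gate node, and so
is FO-definable over $M_1$. Since NWTL is contained in FO over nested words
\cite{AAB08}, an NWTL definition would contradict Lemma~\ref{lem:majority}.

Now work over $M_2$. Call a factor a \emph{bracket} if it starts with $\alpha$,
ends with $\delta$, and its last letter matches its first or third letter. A
\emph{unit} is a bracket or an occurrence of $\zeta_0$ or $\zeta_1$. Consider
the FO sentence saying that:
\begin{itemize}
\item every bracket has the form $\alpha U_1\beta U_2\gamma U_3\delta$, where
$U_1,U_2,U_3$ are units;
\item the whole word is $\zeta_1$, or is a bracket whose last letter matches its
third letter.
\end{itemize}
By Lemma~\ref{lem:parser}, the brackets of $w(f)$ are exactly the spellings of
its gates, and the sentence holds in $w(f)$ iff $f$ is true. Conversely, the
first item implies, by induction on length, that every unit spells a formula.
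So every model of the sentence has the form $w(f)$. The sentence therefore
defines $L_{\mathrm{maj}}$, and (B) applies.
\end{proof}

One might hope to recover the statements of \cite{MPC23} by choosing a suitable
matrix for each language. The following theorem, proved in
Appendix~\ref{sec:app}, rules this out.

\begin{thm}
\label{thm:nomatrix}
There is a noncounting OPL over the alphabet $\{a,b\}$ that lies outside $\EE_M$
for every matrix $M$ on this alphabet, acyclic or not.
\end{thm}

\section{Model Checking}
\label{sec:mc}

Fix $\Sigma$ and $M$. An OPA with $s$ states gives a nondeterministic tree
automaton with $s^2$ states that accepts the same STs. It labels a node with a
pair $(p,q)$ such that the OPA can read and close the corresponding chain going
from $p$ to $q$.

Apply this to the OPAs given by (B) for all formulas $\varphi_i$ and
$\neg\varphi_i$ of a specification $\Phi$. Let $\mathcal N$ be the disjoint
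union of the resulting tree automata. It has $2^{O(|\Phi|)}$ states.

\begin{lem}
\label{lem:automaton}
One can build a deterministic bottom-up automaton with $2^{2^{O(|\Phi|)}}$
states that accepts an ST iff it belongs to $L(\Phi)$.
\end{lem}
\begin{proof}
On an ST without a verdict, the automaton is in a rejecting sink. On any other
ST $t$ its state is a triple $(V,A,B)$, where:
\begin{itemize}
\item $V$ is the verdict of $t$;
\item $A$ is the set of states that $\mathcal N$ can reach on $t$ when every
node, including the root, displays its verdict;
\item $B$ is the set of states that $\mathcal N$ can reach on at least one view
of $t$.
\end{itemize}
We compute the triple of a node from those of its children. A view is taken
either from a letter of the node or from inside one child. In the first case all
children display all their verdicts. In the second case that child appears as
one of its own views, and the others display all their verdicts. In both cases
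the head of the node carries no $X_i$. So $B$ is obtained by applying the
transitions of $\mathcal N$ to the sets $A$ and $B$ of the children.

The set $B$ tells us, for each $i$, whether some view satisfies $\varphi_i$ and
whether some view satisfies $\neg\varphi_i$. If both happen for some $i$, the
automaton enters the sink. Otherwise this information determines $V$. Finally,
$A$ is computed from $V$ and the sets $A$ of the children. A triple is accepting
iff $1\in V$.
\end{proof}

\noindent\textbf{Complexity.}
Let $\mathcal P$ be an OPA that models a program. Take the product of its tree
automaton, a fixed automaton for validity, and the complement of the automaton
of Lemma~\ref{lem:automaton}. The product is empty iff
$L(\mathcal P)\subseteq L(\Phi)$. Arities are bounded, so building it and testing
emptiness take time polynomial in $|\mathcal P|$ and $2^{2^{O(|\Phi|)}}$.

\begin{thm}
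\label{thm:mc}
For a fixed alphabet and acyclic matrix, one can decide whether every finite
word accepted by an OPA $\mathcal P$ satisfies an RPOTL specification $\Phi$ in
time $|\mathcal P|^{O(1)}\cdot2^{2^{O(|\Phi|)}}$.
\end{thm}

\section{Conclusions}

On finite words over acyclic matrices, the noncounting OPLs are exactly the
languages of RPOTL. The recursion can be dropped precisely when the matrix does
not fork. Unlike the noncounting property, definability in POTL is sensitive to
the choice of the matrix.

We have not treated infinite words, and we have not shown that the doubly
exponential bound is optimal. It would be useful to find a natural fragment of
RPOTL that keeps its expressive power and has the single exponential complexity
of POTL. It also remains to characterize the languages that become
POTL-definable under some choice of matrix.

\appendix

\section{Omitted Proofs}
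\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
By induction on $K$ we build a formula $\mathit{in}_K(x,x')$. For
$0\le x\le x'\le n$, it says that the factor at positions $x+1,\dots,x'$ belongs
to $K$. The required sentence is then $\mathit{in}_K(0,n)$. Boolean operations
become connectives, concatenation becomes an existential quantifier, and star
becomes forward closure.

For the base case, we show that a nonempty factor of an OP word is an OP word,
and that its own chain relation is FO-definable. Delete from the ST all letters
outside the factor, and discard the subtrees that become empty. A surviving node
with no letter has exactly one child, because letters separate children. Replace
it by that child.

For each remaining node, either the left neighbor of its yield is now $\#$, or
both this neighbor and the letter $c_1$ of the node are unchanged. The same
holds on the right. So the new tree is valid, and it is the ST of the factor.
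The yields of its nodes are the nonempty intersections of the old yields with
the factor, and these are FO-definable from $\chi$, $x$ and $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nomatrix}]
Let $M_0$ be the restriction of $M_\lcall$ to $a=\lcall$ and $b=\lret$. Apply
Lemma~\ref{lem:fork} to the fork \eqref{eq:fork}. There $F$ has yield
$a\square b\,a\square b$ and $t$ has yield $ab$. So every $\enc(f)$ is a
balanced word that contains $ba$. Let
\[
L=\{\enc(f)\mid f\text{ is true}\}\cup\{a^nb^n\mid n\ge1\}.
\]
The second set is FO-definable over $M_0$, so $L$ is a noncounting OPL. Moreover
$L\cap a^+b^+=\{a^nb^n\mid n\ge1\}$.

Suppose that $L\in\EE_M$. We may assume that $M$ is complete, since over a
completion FO can say that the ST uses only the original entries. By
Lemma~\ref{lem:star}, an $\FOs$ sentence defines $L$ over $M$. By (A), an OPA
over $M$ accepts $L$.

We claim that $a\lessdot a$, $a\doteq b$ and $b\gtrdot b$ hold in $M$.
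\begin{itemize}
\item If $a\lessdot a$ fails, then the stack has height one after $a^n$. If
$a\gtrdot b$, then it has height one after $a^nb$. In either case two values of
$n$ give the same set of configurations, so the OPA accepts some $a^nb^{n'}$
with $n\ne n'$.
\item Suppose that $a\lessdot a$, and that either $a\lessdot b$, or $a\doteq b$
holds and $b\gtrdot b$ fails. Then ${}^a[ab^n]^\#$ is a chain for all $n\ge1$.
Two of these chains, with $n\ge2$, can be read between the same pairs of states.
Exchanging them in $a^nb^n$ gives the same contradiction.
\end{itemize}

So $M$ agrees with $M_0$, except possibly on the pair $(b,a)$. On balanced
words, $\chi(i,j)$ holds over $M$ iff the factor strictly between $i$ and $j$ is
nonempty and balanced, and in addition:
\begin{itemize}
\item position $i$ does not carry $b$, in the case $b\gtrdot a$;
\item position $j$ does not carry $a$, in the case $b\lessdot a$;
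\item both conditions hold, in the case $b\doteq a$.
\end{itemize}
Indeed, the three matrices group a sequence of sibling brackets to the left, to
the right, and into a single node, respectively. A factor is balanced iff each
of its positions is matched inside it, which is FO-definable over $M_0$. The
sentence defining $L$ therefore translates into an $\FOs$ sentence over $M_0$
that holds in $\enc(f)$ exactly when $f$ is true. This contradicts
Lemma~\ref{lem:majority}.
\end{proof}

\end{document}
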